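\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand\RR{\mathbb{R}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The exact learning curve for classifying entangled manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Two classes may lie near manifolds that cross, touch or run side by side, and be observed with noise in many more dimensions than there are training samples. This article determines how accurately such classes can be learned, including the leading constant. Suppose that there are $n$ samples, the noise is $N(0,\sigma^2I_D)$, and the noiseless features have second moment matrix $\Sigma$. When $\sigma$ and $\sigma^4D/n$ are small, the best attainable error is asymptotically the Bayes error of the problem in which both manifolds are known but have been shrunk by the matrix $\{\Sigma(\Sigma+\sigma^2Dn^{-1}I)^{-1}\}^{1/2}$. No rotation invariant classifier does better, even if it is told the shapes of the manifolds. A polynomial time classifier that knows neither shape attains this error, by local manifold approximation after a learned projection. The result holds uniformly over sufficiently smooth manifolds, with no assumption on their relative position.

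\section{Introduction}

When each class is concentrated near a low-dimensional set, a natural classifier estimates these sets around the test point and selects the closest. \citet{vincent} did this with local hyperplanes. \citet{loma} formulated the general principle of local manifold approximation (LOMA) and implemented it with spheres, in their SPA classifier. They were motivated by problems with many features, few training samples and entangled class supports. Their guarantees, however, let the sample size $n$ grow with the dimension $D$ fixed. Their bound for noisy data also depends on the length of the noise vector, so it is informative only at separations of order $\sigma\sqrt D$ or more. The motivating question is left open: how small an error is possible for given $n$, $D$, $\sigma$ and a given pair of manifolds, and can LOMA achieve it?

Precise answers are known when each class is a single point. For centers at distance $2s$, the rule based on the estimated mean has approximate error
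\begin{equation}\label{classical}
\Phi\left(-\frac{s^2}{\sigma\sqrt{s^2+\sigma^2D/n}}\right),
\end{equation}
where $\Phi$ is the standard normal distribution function; see \citet{raudys} for the history. \citet{giraud}, \citet{lelarge} and \citet{ndaoud} give related bounds and optimality results for mixtures, and \citet{zhong} treat Bayes optimal estimation of a fixed number of detectable principal components. For manifolds, \citet{acl} and \citet{alz} obtain conditions for clustering close or intersecting surfaces under small bounded noise, and \citet{chen} obtain minimax spectral rates for manifolds that meet at a positive angle. To our knowledge, the optimal classification error for manifolds in high-dimensional noise has not been determined.

We show that a single formula gives this error for every configuration. Let $z$ denote the noiseless feature and $y$ its label, and put
\begin{equation}\label{def}
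\Sigma=\EE\, zz^\top,\qquad \kappa=\frac{\sigma^2D}{n},\qquad S=\{\Sigma(\Sigma+\kappa I)^{-1}\}^{1/2}.
\end{equation}
Let $R^*$ be the Bayes error for predicting $y$ from $Sz+N(0,\sigma^2I_D)$ when all distributions are known. Under the conditions of Section 2, the optimal error from $n$ samples is $\{1+o(1)\}R^*$, up to a remainder smaller than any power of $n$.

The form of $S$ has a simple explanation. If the position of each training point on its manifold were known, a direction $e$ with second moment $\lambda$ could be estimated by regression. The estimate would be $\sqrt\lambda\,e$ plus an error of squared length about $\kappa$. Projecting the test point onto it keeps a fraction $\lambda/(\lambda+\kappa)$ of the squared signal and leaves the noise variance unchanged. We prove that nothing else in the data is useful, and that this performance can be reached with the positions and shapes unknown.

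Section 2 describes the classifier and states the two bounds. Section 3 evaluates $R^*$ for crossing and for nearly parallel classes, and Section 4 discusses limitations. The Appendix contains all proofs.

\section{Projected local manifold approximation classifier}

The training pairs $(x_i,y_i)$, $i=1,\ldots,n$, and the test pair $(x,y)$ are independent and identically distributed, with $y\in\{1,2\}$ and
$$x=z+\sigma\xi,\qquad \xi\sim N(0,I_D)\ \text{independent of }(z,y).$$
Let $\rho_l=\PP(z\in\cdot\,,\,y=l)$ have support $M_l$. Fix integers $p\ge1$ and $\beta\ge2$, and a constant $\Lambda\ge1$. We call class $l$ \emph{regular} if $M_l$ lies in the ball $B(0,\Lambda)$ and every $z\in M_l$ has a $C^\beta$ chart $g:\{t\in\RR^p:\|t\|\le1\}\to M_l$, with $g(0)=z$, such that
\begin{enumerate}
\item[(a)] the derivatives of $g$ of orders $1,\ldots,\beta$ have operator norm at most $\Lambda$, and $\|g(t)-g(t')\|\ge\|t-t'\|/\Lambda$;
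\item[(b)] the image of $g$ contains $M_l\cap B(z,1/\Lambda)$;
\item[(c)] in the coordinate $t$, the measure $\rho_l$ has a $\Lambda$-Lipschitz density with values in $[1/\Lambda,\Lambda]$.
\end{enumerate}
Every smooth compact submanifold without boundary, carrying a smooth positive density, is regular for some $\Lambda$. The conditions concern one class at a time. The two manifolds may cross at any angle, be tangent to any order or partly coincide, and they may change with $n$ and $D$.

Throughout, we fix $b\ge1$ and assume
\begin{equation}\label{range}
n^{-b}\le\sigma\le1,\qquad \beta\ge120\,bp .
\end{equation}
For infinitely smooth classes, the noise may therefore be any negative power of $n$. Define an effective noise level, a splitting fraction and a bandwidth by
\begin{equation}\label{tuning}
\nu=\sigma\sqrt{1+\kappa}=\left(\sigma^2+\frac{\sigma^4D}{n}\right)^{1/2},\qquad \eta=\nu^{1/(10b)},\qquad h=\eta^{1/(4p)} .
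\end{equation}
Split the training data into four blocks. Blocks 1, 3 and 4 have $m=\lfloor\eta n\rfloor$ points each. Block 2 has the rest, which is almost the whole sample.

Algorithm 1 learns a projection. A few principal components locate each point along its own manifold, although they may fail to separate the classes. The features are then regressed on these coordinates and the label. This follows the idea of inverse regression \citep{sir,cook}, with learned coordinates added to the response.

\medskip\noindent\textbf{Algorithm 1 (projection).} The input is blocks 1 and 2 and an integer $q$.
\begin{enumerate}
\item Let $X$ have rows $x_i^\top/\sqrt m$ for $i$ in block 1. Let the columns of $U$ be the $q$ leading eigenvectors of $XX^\top$, and set $A=U^\top X$.
\item Partition $\RR^q$ into cubes of side $h$. Group the points of block 2 by their label and by the cube containing $Ax_i$.
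\item For each group and each monomial $\varphi$ on $\RR^q$ of degree less than $\beta$, form the sum of $\varphi(Ax_i)x_i$ over the group.
\item Return the orthogonal projection $\Pi$ onto the span of these sums and the rows of $A$.
\end{enumerate}

Algorithm 2 applies LOMA in the range of $\Pi$. It approximates each manifold by a local polynomial, as in \citet{aamari}, and corrects the distance by the number of neighbors.

\medskip\noindent\textbf{Algorithm 2 (classification).} Put $u=\sqrt{1+\kappa}\,\Pi x$ and $u_i=\sqrt{1+\kappa}\,\Pi x_i$. For $l=1,2$, carry out steps 1--3 using only points with label $l$.
\begin{enumerate}
\item If no point of block 3 is within $h/4$ of $u$, set $\widehat f_l=0$ and go to the next label. Otherwise let $\widehat E$ be the span of the $p$ leading eigenvectors of the sample covariance of the block 3 points within $h$ of $u$.
\item For $i$ in block 4, let $t_i$ be the projection of $u_i-u$ onto $\widehat E$. Keep the $K_l$ points with $\|t_i\|\le h$ and $\|u_i-u\|\le2h$. Fit $u_i-u-t_i\approx\widehat\psi(t_i)$ by least squares, with $\widehat\psi$ a polynomial of degree less than $\beta$.
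\item Let $\widehat d_l$ be the minimum of $\|t+\widehat\psi(t)\|$ over an $\eta\nu$-net of $\{t\in\widehat E:\|t\|\le h\}$. Set $\widehat f_l=K_l\exp\{-\widehat d_l^{\,2}/(2\nu^2)\}$.
\item Return the label $\widehat y_n$ with the larger $\widehat f_l$.
\end{enumerate}
Ties and degenerate fits are resolved arbitrarily. For fixed $p,\beta,b,q$, the running time is polynomial in $n$ and $D$.

A possibly randomized classifier is \emph{rotation invariant} if the distribution of its output is unchanged when one orthogonal matrix is applied to all of $x,x_1,\ldots,x_n$. Examples are SPA, nearest neighbors and support vector machines with Gaussian kernels. In both theorems, $\gamma>0$ is arbitrary and $C$ depends only on $p,\beta,b,\Lambda,\gamma$.

\begin{theorem}\label{lower}
Let both classes be regular and assume \eqref{range}. For every $D$, every rotation invariant classifier $\widetilde y$ satisfies
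$$\PP(\widetilde y\ne y)\ge(1-Cn^{-1/20})R^*-Cn^{-\gamma}.$$
An arbitrary classifier satisfies the same inequality on some rotated copy of the two classes.
\end{theorem}

Theorem 1 applies to each configuration separately, and the classifier may be designed for that configuration. Only the orientation in $\RR^D$ has to be learned. Since $\|Sz\|/\sigma\le C/\nu$, the error $R^*$ stays bounded away from zero whenever $\nu$ does. Vanishing error therefore requires $\nu\to0$. Theorem 2 shows that the bound is attained in this whole range, apart from a logarithmic margin.

\begin{theorem}\label{upper}
There is an integer $q=q(p,\beta,\Lambda)$ with the following property. Let both classes be regular, assume \eqref{range}, and let $\nu\le(\log n)^{-40b}$. Then the output of Algorithms 1 and 2 satisfies
$$\PP(\widehat y_n\ne y)\le\left(1+C\nu^{1/(40bp)}\right)R^*+Cn^{-\gamma}.$$
\end{theorem}

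The approximation in the two theorems is relative, so they identify the leading constant even when $R^*$ is polynomially small. To first order, not knowing the manifolds and their densities costs nothing beyond not knowing their orientation. It also follows that, over any family of regular configurations closed under rotations, the minimax error is $\{1+o(1)\}\sup R^*+O(n^{-\gamma})$. One classifier attains this for all such families.

\section{Examples}

In this section $n\to\infty$ under the conditions of Theorem 2, so that $R^*$ describes the optimal error.

\subsection*{Crossing Curves}

The first example is modeled on the intersecting curves of \citet{loma}, placed in a space of high dimension. Write $\phi$ for the standard normal density.

\begin{corollary}\label{cross}
Let $M_1,M_2$ be fixed regular curves, mapped into $\RR^D$ by a linear isometry. Suppose that they meet in a finite nonempty set, with distinct tangent lines at each crossing. At a crossing, let $e_l$ be the unit tangent of $M_l$, let $\alpha_l$ be the density of $\rho_l$ with respect to arc length, and let $\vartheta$ be the angle between $Se_1$ and $Se_2$. Then
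$$R^*\sim\sigma\sum_{\rm crossings}\frac1{\sin\vartheta}\iint\min\left\{\frac{\alpha_1\phi(s)}{\|Se_1\|},\frac{\alpha_2\phi(t)}{\|Se_2\|}\right\}ds\,dt\ \asymp\ \sigma+\sigma^2\sqrt{\frac Dn}.$$
\end{corollary}

If $\Sigma$ equals $\lambda I$ on the span of the curves, the optimal error is asymptotically the Bayes error multiplied by $\{1+\sigma^2D/(n\lambda)\}^{1/2}$. Reaching the Bayes error then takes $n\gg\sigma^2D$ samples, whereas small error takes only slightly more than $\sigma^4D$. For instance, let $\sigma=D^{-1/4}$ and $n=D^{1/3}$. The noise vectors have length about $D^{1/4}$, far larger than the curves, and yet the optimal error is of order $n^{-1/2}$.

\subsection*{Nearly Parallel Classes}

\begin{corollary}\label{parallel}
Let $w$ be uniform on the unit sphere of $\RR^{p+1}$, let $y$ be an independent uniform label, and let $z=(w,(-1)^y\Delta(w))$. Suppose that $\Delta$ and its derivatives up to order $\beta$ are uniformly bounded, and that its Lipschitz constant is $o(1/\log n)$. With $\Gamma=\EE\,\Delta(w)\Delta(w)^\top$,
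$$R^*=\{1+o(1)\}\,\EE\,\Phi\left(-\frac1\sigma\sqrt{\Delta(w)^\top\Gamma(\Gamma+\kappa I)^{-1}\Delta(w)}\right)+O(n^{-\gamma}).$$
\end{corollary}

A constant gap with $\|\Delta\|=s$ gives \eqref{classical}. If the gap has a fixed direction and varying size, then widening it in one region increases $\Gamma$ and lowers the error in every other region where it is nonzero. This is why the projection is learned from nearly the whole sample, although the final decision is local.

The direction of the gap matters as well. On the circle, for even $j$ with $sj^\beta\le1$ and polynomially small $s$, let
$$\Delta(\theta)=s\sqrt{2/j}\,\big(\cos\theta,\sin\theta,\ldots,\cos(j\theta/2),\sin(j\theta/2)\big).$$
Then $\|\Delta\|\equiv s$ and $\Gamma=(s^2/j)I_j$, so the optimal error is \eqref{classical} with $n$ replaced by $n/j$. This problem has the same gap size as the constant one, and asymptotically the same Bayes error, but it needs $j$ times as many samples. If $s\gg\sigma$ and $j\ll ns^4/(\sigma^4D)\ll j^2$, the error tends to zero although every eigenvalue of $\Gamma$ is far below $\sigma^2\sqrt{D/n}$. The latter is the level at which principal components begin to detect a direction in spiked covariance models \citep{paul}.

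\section{Discussion}

The results support the LOMA principle in the setting for which it was proposed, and they identify a metric in which it is optimal. After projection, the manifolds are effectively compared in the norm $\|S\cdot\|$. Directions with second moment much larger than $\sigma^2D/n$ keep their full weight. Weaker directions are discounted because they have been learned only in part. As $n$ grows with $D$ and $\sigma$ fixed, the Euclidean distance is recovered.

Our guarantee is theoretical. The relative error in Theorem 2 decays slowly, the numerical constants have not been optimized, and we have not tested the classifier on data. It also uses the values of $\sigma$ and $p$, and bounds on the regularity. The least smoothness under which the formula holds remains open.

The upper bound relies on being able to locate a training point once its label is known. This can fail if a class comes very close to itself, or if $\nu$ does not tend to zero. In these cases we expect $\Sigma$ to be replaced by the second moment of the part of $z$ that can be inferred. Finding the corresponding formula, and allowing noise with unknown covariance, are natural next problems.

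\section*{Appendix}

\subsection*{Preliminaries}

Constants $c,C>0$ depend only on $p,\beta,b,\Lambda,\gamma$ and may change between occurrences. We may assume that $n$ is large. ``With high probability'' (whp) means with probability at least $1-Cn^{-\gamma}$. Put $M=M_1\cup M_2$. A \emph{chord} is the difference of two points of the \emph{same} manifold. For a linear map $L$, let $R(L)$ be the Bayes error for predicting $y$ from $Lz+N(0,\sigma^2I)$, so that $R^*=R(S)$. We use three facts.
\begin{enumerate}
\item[(F1)] If $G$ is a $k\times d$ standard Gaussian matrix and $t\ge k$, then $\|GG^\top-dI\|\le C(\sqrt{dt}+t)$ with probability at least $1-2e^{-t}$ \citep[Theorem 4.6.1]{vershynin}.
\item[(F2)] If $\log(dP_1/dP_0)\ge-s$ whp under $P_0$, then every event $\mathcal A$ satisfies $P_0(\mathcal A)\le e^sP_1(\mathcal A)+Cn^{-\gamma}$.
\item[(F3)] If $\|Lv\|\le C\|v\|$ on the span of $M$ and $\|Lv\|\ge c\|v\|$ on chords, then the images of the classes under $L$ are regular, with a larger constant $\Lambda$. The charts are $L\circ g$.
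\end{enumerate}
Regularity gives $\rho_l(B(z,s))\asymp s^p$ for $z\in M_l$ and $s\le c$. Hence $M_l$ has an $s$-net of size at most $Cs^{-p}$.

\begin{lemma}\label{geometry}
Let $g$ be the chart at $z\in M_l$ and let $C'\ge\Lambda$ be a constant. For $s\le c$, $\|t\|\le C's$ and $a\in\RR^D$,
\begin{equation}\label{local}
|a^\top g(t)|+s\|\nabla(a^\top g)(t)\|\le C\left\{s^{-p}\int_{B(z,s)}(a^\top w)^2d\rho_l(w)\right\}^{1/2}+Cs^\beta\|a\| .
\end{equation}
Moreover, for $0<\epsilon\le1$:
\begin{enumerate}
\item[(i)] $z^\top(\Sigma+\epsilon^2I)^{-1}z\le C\epsilon^{-p/\beta}$ for all $z\in M$;
\item[(ii)] $v^\top\Sigma v\ge c\|v\|^2$ for all chords $v$;
\item[(iii)] $M$ lies within distance $\epsilon$ of a subspace of dimension at most $C\epsilon^{-p/\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $a^\top g$ by its Taylor polynomial of degree $\beta-1$ changes the left side of \eqref{local} by at most $Cs^\beta\|a\|$. For a polynomial of this degree, scaling and equivalence of norms bound the left side by $C$ times its root mean square over $\|t\|\le s/\Lambda$. The chart maps this ball into $B(z,s)$, and the density is at least $1/\Lambda$. This gives \eqref{local}.

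For (i), take $t=0$, $s=c\epsilon^{1/\beta}$ and $a=(\Sigma+\epsilon^2I)^{-1}z$. For (ii), use the gradient bound in \eqref{local} when $\|v\|\le s$, and the bound on values at both endpoints otherwise. In either case
$$|a^\top v|\le C\|v\|\big(s^{-1-p/2}\|\Sigma^{1/2}a\|+s^{\beta-1}\|a\|\big).$$
Take $a=v$ and $s$ a small constant. For (iii), take the span of the Taylor coefficients of the charts at the points of a $c\epsilon^{1/\beta}$-net of each manifold.
\end{proof}

\paragraph{Reduction to a subspace.} Let $\zeta=\sigma^4/n^2\ge n^{-6b}$. By (iii) and \eqref{range}, $M$ lies within $\zeta$ of a subspace $V$ of dimension $r\le Cn^{1/20}$. Consider the model in which $z$ is replaced by its projection $P_Vz$. For chords, (ii) gives
$$c\|v\|\le\|\Sigma^{1/2}v\|\le\Lambda\|P_Vv\|+\zeta\|v\|,$$
so the new classes are regular by (F3). The mean of the stacked vector $(x,x_1,\ldots,x_n)$, given the noiseless features, moves by at most $\zeta\sqrt{n+1}\le C\sigma/\sqrt n$.

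Let $\Sigma',S'$ belong to the new model. Since $S^2=I-\kappa(\Sigma+\kappa I)^{-1}$ and $\kappa\ge\sigma^2/n$,
$$\|S-S'\|\le\|S^2-S'^2\|^{1/2}\le(\|\Sigma-\Sigma'\|/\kappa)^{1/2}\le C\sigma/\sqrt n .$$
Thus $\|Sz-S'P_Vz\|\le C\sigma/\sqrt n$ as well. A Gaussian shift of this size has log likelihood ratio $O(\sqrt{\log n/n})$ whp. By (F2), both $R^*$ and the error of any classifier change by at most a factor $1+C\sqrt{\log n/n}$ and a term $Cn^{-\gamma}$. These changes are absorbed in both theorems. In their proofs we therefore assume $M\subset V$.

\paragraph{Common notation.} Each proof uses a small $\eta\ge n^{-1/10}$ and some $\epsilon\in[\sigma\eta^2,1]$. Put
$$T=\Sigma+\epsilon^2I,\qquad N=\frac{\epsilon^2}{1+\kappa}T^{-1}.$$
By (i), for $z\in M$,
\begin{equation}\label{lev}
z^\top T^{-1}z\le C\epsilon^{-p/\beta}\le Cn^{1/20},\qquad z^\top Nz\le C\sigma^2(\epsilon/\nu)^2\epsilon^{-p/\beta}.
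\end{equation}
Let $\widehat\Sigma$ be the average of $z_iz_i^\top$ over at least $n^{9/10}/2$ independent points. Apply Hoeffding's inequality to the $r^2$ entries of $T^{-1/2}\widehat\Sigma T^{-1/2}$ on $V$. Whp its deviation from its mean has norm at most $Cn^{1/10-9/20}\sqrt{\log n}\le\eta$, so
\begin{equation}\label{cov}
-\eta T\preceq\widehat\Sigma-\Sigma\preceq\eta T .
\end{equation}

\begin{lemma}\label{compare}
Suppose that $\|L'v\|^2\le(1+C\eta)\|Lv\|^2+Cv^\top Nv$ on $V$, and that $z^\top Nz\le\eta^2\sigma^2$ on $M$. If $\operatorname{rank}L\le k$ and $\log n\le k\le1/\eta$, then
$$R(L)\le(1+C\eta k)R(L')+Cn^{-\gamma}.$$
\end{lemma}

\begin{proof}
Write the hypothesis as $\|L'v\|\le\|\widetilde Lv\|$, where $\widetilde Lv=(\sqrt{1+\eta'}Lv,L_0v)$, $\eta'=C\eta$ and $L_0=(CN)^{1/2}$. Then $L'=J\widetilde L$ on $V$ for a contraction $J$. Applying $J$ and adding $N(0,\sigma^2(I-JJ^\top))$ noise shows that $R(\widetilde L)\le R(L')$.

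Let $\xi$ be standard Gaussian on the range of $L$, and let $\xi'$ be an independent standard Gaussian vector. Then $R(\widetilde L)$ and $R(L)$ are the Bayes errors for the respective observations
$$\big(Lz+\sigma\xi/\sqrt{1+\eta'},\ L_0z+\sigma\xi'\big)\quad\text{and}\quad(Lz+\sigma\xi,\ \sigma\xi').$$
Given $z$, the log likelihood ratio of the first law to the second, evaluated under the second, is at least
$$-\eta'\|\xi\|^2/2+\langle L_0z,\xi'\rangle/\sigma-\|L_0z\|^2/(2\sigma^2).$$
This is at least $-C\eta k$ whp. Apply (F2) to the error event of the Bayes rule for the first observation.
\end{proof}

\begin{lemma}\label{projection}
Let $\Theta$ be a fixed matrix with at most $Cn^{1/20}$ rows, all in $V$, such that $-C\eta T\preceq\Theta^\top\Theta-\Sigma\preceq C\eta T$. Let $Y=\Theta+\sigma G/\sqrt n$ with $G$ standard Gaussian, and let $\Pi_Y$ be the projection onto the row space of $Y$. Whp, for all $v\in V$,
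$$\big|\,\|\Pi_Yv\|^2-\|Sv\|^2\big|\le C\eta\|Sv\|^2+Cv^\top Nv .$$
\end{lemma}

\begin{proof}
Let $Y_1$ be the restriction of $Y$ to $V$. Put $H=Y_1^\top Y_1$ and $W=Y(I-P_V)Y^\top$. By (F1) with $t=Cn^{1/20}$, whp
$$\|Y_1-\Theta\|\le C\sigma\sqrt{t/n}\le\eta\epsilon,\qquad \|W-\kappa I\|\le \frac{C\sigma^2}{n}(\sqrt{Dt}+t)\le\eta(\kappa+\epsilon^2).$$
The first bound implies that, on $V$,
\begin{equation}\label{H}
(1-C\eta)T\preceq H+\epsilon^2I\preceq(1+C\eta)T .
\end{equation}

Suppose first that $\kappa\ge\epsilon^2$, and let $F(\lambda)=\lambda/(\lambda+\kappa)$. The quadratic form of $\Pi_Y$ on $V$ is $Y_1^\top(Y_1Y_1^\top+W)^{-1}Y_1$, which is within a factor $1\pm C\eta$ of $F(H)$. The function $F$ is operator monotone, and $F(s\lambda)/F(\lambda)$ lies between $s$ and $1$. By \eqref{H}, $F(H+\epsilon^2I)$ is therefore within a factor $1\pm C\eta$ of $F(T)$. Finally, for $0\le\lambda\le C$,
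$$0\le F(\lambda+\epsilon^2)-F(\lambda)\le\frac{\epsilon^2}{\lambda+\epsilon^2+\kappa}\le\frac{C\epsilon^2}{(1+\kappa)(\lambda+\epsilon^2)} .$$
So both $F(H+\epsilon^2I)-F(H)$ and $F(T)-S^2$ lie between $0$ and $CN$, and the claim follows.

If $\kappa<\epsilon^2$, then $W\preceq2\epsilon^2I$, so $I\succeq\Pi_Y\succeq Y^\top(Y_1Y_1^\top+2\epsilon^2I)^{-1}Y$. On $V$ the last form equals $I-2\epsilon^2(H+2\epsilon^2I)^{-1}\succeq I-CN$. Also
\begin{equation}\label{smallk}
0\preceq I-S^2=\kappa(\Sigma+\kappa I)^{-1}\preceq\epsilon^2T^{-1}\preceq2N,
\end{equation}
which completes the proof.
\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
We use invariance as the source of the lower bound, a classical device employed in learning theory by \citet{ng}, among others. Applying a uniformly random orthogonal matrix to the inputs of any classifier makes it invariant. The resulting error is the average of the original error over rotated copies, all of which have the same $R^*$. It is thus enough to treat an invariant classifier.

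In this proof, take $\eta=n^{-1/10}$, $\epsilon=\sigma\eta^2$ and $k=Cn^{1/20}\ge r$. By \eqref{lev}, $z^\top Nz\le\eta^2\sigma^2$ on $M$. If $\kappa<\epsilon^2$, then \eqref{smallk} and Lemma \ref{compare} give $R(S)\le(1+C\eta k)R(I)+Cn^{-\gamma}$. This suffices, because every classifier has error at least $R(I)$. Assume from now on that $\kappa\ge\epsilon^2$, that is, $D\ge n^{3/5}$.

\emph{Step 1: reduction to a projection and a residual length.} Write the $n\times D$ training matrix as $X=Z+\sigma\Xi$, and condition on $Z$ and the training labels. Let $Q$ have $r$ orthonormal columns whose span contains the columns of $Z$. Put $Y=Q^\top X/\sqrt n$. Then
$$X=\sqrt n\,QY+\sigma(I-QQ^\top)\Xi .$$
The last term is independent of $Y$, and its law is invariant under rotations of $\RR^D$. Given $Y$, the law of $X$ is therefore invariant under all orthogonal maps that fix the rows of $Y$. Since the classifier is invariant, its conditional distribution given $Y$ and $x$ depends on $x$ only through $\Pi_Yx$ and $\|x-\Pi_Yx\|$.

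By \eqref{cov}, Lemma \ref{projection} applies with $\Theta=Q^\top Z/\sqrt n$. Condition on $Y$ and on the event in its proof. Lemma \ref{compare} gives
\begin{equation}\label{lowproj}
R^*\le(1+Cn^{-1/20})R(\Pi_Y)+Cn^{-\gamma}.
\end{equation}
It remains to show that the residual length is of negligible use. Given $(z,y,\Pi_Yx)$,
$$\|x-\Pi_Yx\|^2/\sigma^2\sim\chi^2_d(\mu(z)),\qquad d=D-r,\qquad \mu(z)=\|z-\Pi_Yz\|^2/\sigma^2 .$$

\emph{Step 2: the projection nearly determines the noncentrality.} Let $\widehat z\in M$ minimize $\|\Pi_Y(x-\widehat z)\|$. Put $v=z-\widehat z$ and $w=z+\widehat z$. Whp $\|\Pi_Yv\|\le2\sigma\|\Pi_Y\xi\|\le C\sigma\sqrt k$.

Let $H'=Y_1^\top W^{-1}Y_1$ and $e=\epsilon^2/\kappa\le1$. By the Woodbury identity, the form of $I-\Pi_Y$ on $V$ is $(I+H')^{-1}$. By \eqref{H}, $H'+eI\succeq cT/\kappa$. The Cauchy--Schwarz inequality gives
$$\sigma^4|\mu(z)-\mu(\widehat z)|^2=|v^\top(I+H')^{-1}w|^2\le\{v^\top(H'+eI)(I+H')^{-2}v\}\{w^\top(H'+eI)^{-1}w\}.$$
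By \eqref{lev}, the second factor is at most $C\kappa k$. Since
$$\frac{\lambda+e}{(1+\lambda)^2}\le\frac{\lambda}{1+\lambda}+\frac{e}{\lambda+e},$$
the first factor is at most $\|\Pi_Yv\|^2+C\epsilon^2k\le C\sigma^2k$. Hence, whp,
\begin{equation}\label{mu}
|\mu(z)-\mu(\widehat z)|\le Ck\sqrt{D/n}.
\end{equation}

\emph{Step 3: the residual length can be simulated.} For a measurable $\omega$ with values in $[0,1]$, let $J_d(\mu)=\EE\,\omega(\chi^2_d(\mu))$. The Poisson mixture representation of the noncentral chi-squared law gives $J_d'=(J_{d+2}-J_d)/2$. The density of $\chi^2_{d+1}$ relative to $\chi^2_{d-1}$ is $s/(d-1)$. So, for independent $s_1\sim\chi^2_{d-1}$ and $s_2\sim\chi^2_1(\mu)$,
$$|J_d'(\mu)|=\frac12\left|\EE\,\omega(s_1+s_2)\left(\frac{s_1}{d-1}-1\right)\right|\le C\sqrt{\frac{\log n}{d}}\,\{J_d(\mu)+n^{-\gamma}\}.$$
For the inequality, note that $|s_1/(d-1)-1|\le C\sqrt{\log n/d}$ outside an event of probability $n^{-2\gamma}$, and use Cauchy--Schwarz on that event. Gronwall's inequality, \eqref{mu} and $d\ge D/2$ now give
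$$J_d(\mu(\widehat z))\le(1+Cn^{-1/4})\{J_d(\mu(z))+n^{-\gamma}\}.$$
Take for $\omega$ the probability that the classifier errs, given $y$, $\Pi_Yx$ and the scaled squared residual length. Consider the rule that replaces this last quantity by a draw from $\chi^2_d(\mu(\widehat z))$. It uses only $\Pi_Yx$, so its error is at least $R(\Pi_Y)$. By the last display, its error is at most $1+Cn^{-1/4}$ times the conditional error of the original classifier, plus $Cn^{-\gamma}$. Combine this with \eqref{lowproj} and average over the conditioning.
\end{proof}

\subsection*{Proof of Theorem 2}

\begin{proof}
Take $\eta$ and $h$ from \eqref{tuning}, and let $\epsilon=\nu\eta^2$. The hypotheses give
$$\eta\ge n^{-1/10},\qquad \nu\le\eta^{10},\qquad \log n\le h^{-p}=\eta^{-1/4},\qquad h^\beta\le\nu^3 .$$
In particular, $\eta$ and $h$ are small. Since $\epsilon\ge h^\beta$, \eqref{lev} gives $z^\top Nz\le C\sigma^2\eta^{15/4}\le\eta^2\sigma^2$ on $M$.

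\emph{Step 1: the map $A$ gives coordinates on each class.} Let $X$ be the scaled block 1 matrix, let $Z$ be its noiseless version, and put $X_1=XP_V$ and $\kappa_1=\sigma^2D/m$. By (F1), whp
$$\|X_1-Z\|\le C\sigma,\qquad \|XX^\top-X_1X_1^\top-\kappa_1I\|\le C\sigma^2(1+\sqrt{D/m})\le\eta .$$
Since $\operatorname{tr}ZZ^\top\le\Lambda^2$, Weyl's inequality gives
$$\|(I-UU^\top)X_1\|^2\le\lambda_{q+1}(X_1X_1^\top)+2\eta\le2\Lambda^2/q+3\eta .$$
By Lemma \ref{geometry}(ii) and \eqref{cov}, $\|X_1v\|\ge c\|v\|$ on chords, with $c=c(p,\beta,\Lambda)$. Fix $q$ so that $2\Lambda^2/q\le c^2/4$. Then
\begin{equation}\label{pilot}
\|Av\|\ge c\|v\|\ \text{on chords},\qquad \|Av\|\le C\|v\|\ \text{on }V,\qquad \sigma\|A\|\le C\nu\eta^{-1/2}.
\end{equation}
Let $\Pi_0$ be the projection onto the row space of $A$. If $\kappa\ge1$, then $AA^\top\succeq(\kappa/2)I$, so $\|\Pi_0v\|\le C\|v\|/\sqrt\kappa$ on $V$. Condition on block 1 and these events.

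\emph{Step 2: the projection $\Pi$ is nearly as informative as $S$.} Now let $X=Z+\sigma\Xi$ be the unscaled block 2 matrix. Let the orthonormal columns of $Q$ span the vectors that, on each group, are given by a polynomial in $Ax_i$ of degree less than $\beta$. The range of $\Pi$ is spanned by the rows of $Q^\top X$ and of $A$.

By \eqref{pilot}, whp $\|Ax_i-Az_i\|\le\eta^9\le h$ for all $i$. There are then at most $Ch^{-p}$ groups, and the $z_i$ in each group form a set of diameter at most $Ch$. A Chernoff bound over a fixed $h$-net shows that whp every group has at most $Cnh^p$ members.

Fix a group with label $l$, one of its noiseless points $z_0$, and the chart $g$ at $z_0$. The matrix $A\,Dg(0)$ has a bounded left inverse. Compose it with $t\mapsto A(g(t)-z_0)$ and apply the inverse function theorem. This gives a map $\theta:B(Az_0,c)\to\RR^p$, with bounded derivatives up to order $\beta$, such that $\theta(Ag(t))=t$ for $t$ in a ball of constant radius. In the group,
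$$z_i=g(\theta(Az_i)),\qquad \|\theta(Ax_i)-\theta(Az_i)\|\le C\eta^9 .$$
For $a\in\RR^D$, let $\varphi_a$ be the Taylor polynomial of degree $\beta-1$ of $a^\top g\circ\theta$ at $Az_0$. The gradient bound in \eqref{local} yields
$$|a^\top z_i-\varphi_a(Ax_i)|^2\le C\frac{\eta^{18}}{h^{2+p}}\int_{B(z_0,h)}(a^\top w)^2d\rho_l(w)+Ch^{2\beta}\|a\|^2 .$$
Each $w\in M$ belongs to at most $C$ of the balls $B(z_0,h)$, because the cube of such a group is within $Ch$ of $Aw$. Summing over points and groups gives
$$n^{-1}\|(I-QQ^\top)Za\|^2\le C\eta^{16}a^\top\Sigma a+C\nu^6\|a\|^2\le\eta\,a^\top Ta .$$
Block 2 has $\{1-O(\eta)\}n$ points. Together with \eqref{cov}, this shows that $\Theta=Q^\top Z/\sqrt n$ satisfies the hypothesis of Lemma \ref{projection}.

The matrix $Q$ depends on the noise only through $\Xi\Pi_0$. Condition on $Z$, the labels and $\Xi\Pi_0$. With an independent standard Gaussian matrix $G'$, set
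$$G=Q^\top\Xi(I-\Pi_0)+G'\Pi_0,\qquad Y=\Theta+\sigma G/\sqrt n .$$
Then $G$ is standard Gaussian. The rows of $Y$ and of $Q^\top X/\sqrt n$ differ by vectors in the range of $\Pi_0$. Hence the range of $\Pi$ is the sum of the ranges of $\Pi_Y$ and $\Pi_0$. Lemma \ref{projection} gives, whp,
$$\|Sv\|^2\le(1+C\eta)\|\Pi v\|^2+Cv^\top Nv\qquad(v\in V).$$
Since $\operatorname{rank}\Pi\le C\eta^{-1/4}$, Lemma \ref{compare} shows that
\begin{equation}\label{upproj}
R(\Pi)\le(1+C\eta^{3/4})R^*+Cn^{-\gamma}.
\end{equation}

We next check that $L=\sqrt{1+\kappa}\,\Pi$ satisfies (F3). On chords, \eqref{H} and Lemma \ref{geometry}(ii) give
$$\|\Pi v\|\ge\|Yv\|/\|Y\|\ge c\|v\|/\sqrt{1+\kappa}.$$
The upper bound on $L$ is immediate if $\kappa\le1$. If $\kappa>1$, then $D\ge n$. Let $V'=V+\operatorname{range}\Pi_0$. By (F1), whp $Y$ has norm at most $C$ on $V'$, and $Y(I-P_{V'})Y^\top\succeq(\kappa/2)I$. Now $\Pi-\Pi_0$ is the projection onto the row space of $Y(I-\Pi_0)$, so for $v\in V$,
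$$\|(\Pi-\Pi_0)v\|\le\sqrt{2/\kappa}\,\|Y(I-\Pi_0)v\|\le C\|v\|/\sqrt\kappa .$$
With the bound on $\Pi_0$ from Step 1, this proves $\|Lv\|\le C\|v\|$ on $V$.

\emph{Step 3: the Bayes rule after projection.} Condition on blocks 1 and 2 and the preceding events. From now on, $M_l$ and $\rho_l$ denote the images under $L$. They are regular classes in a space of dimension $k\le C\eta^{-1/4}$, observed with $N(0,\nu^2I_k)$ noise. Whp the noise vectors of the test point and of blocks 3 and 4 all have length at most $\delta=C\nu\eta^{-1/8}\le h^2$. The posterior probability of class $l$ given $u$ is proportional to
$$f_l=\int\exp\{-\|u-w\|^2/(2\nu^2)\}\,d\rho_l(w).$$

Condition on $u$, let $d_l=d(u,M_l)$, and consider a class with $d_l\le h/3$. Let $w_l$ be a nearest point of $M_l$, let $E_l$ be the tangent space there, and let $\alpha_l\asymp1$ be the density of $\rho_l$ at $w_l$ with respect to volume. Let $E$ be any $p$-dimensional subspace at angle $O(h)$ from $E_l$. By the inverse function theorem, the part of $M_l$ within a constant distance of $u$ is a graph of points $u+t+\psi(t)$, with $t\in E$ and $\psi(t)\perp E$. The derivatives of $\psi$ up to order $\beta$ are bounded, and the density $\alpha$ of $\rho_l$ in the coordinate $t$ is $C$-Lipschitz. For $\|t\|\le3h$,
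\begin{equation}\label{graph}
\|D\psi(t)\|\le Ch,\qquad \|\psi(t)\|\le h/2,\qquad \alpha(t)=\{1+O(h)\}\alpha_l .
\end{equation}

For $E=E_l$ we have $\|\psi(0)\|=d_l$ and $D\psi(0)=0$. Thus $\|t+\psi(t)\|^2=d_l^2+\{1+O(h)\}\|t\|^2$ for $\|t\|\le h$. The rest of $M_l$ contributes at most $e^{-h^2/(2\nu^2)}$ to $f_l$. This is negligible, since $d_l\le h/3$ and $h/\nu\ge\nu^{-9/10}$. Consequently
\begin{equation}\label{laplace}
f_l=\{1+O(h)\}(2\pi\nu^2)^{p/2}\alpha_l\exp\{-d_l^2/(2\nu^2)\}.
\end{equation}

\emph{Step 4: Algorithm 2 estimates $\alpha_l$ and $d_l$.} We continue with a class for which $d_l\le h/3$, and note that $mh^p\ge cn^{7/8}$. Whp, the block 3 points within $h$ of $u$ number at most $Cmh^p$ and lie within $Ch^2$ of $w_l+E_l$. They include all points whose noiseless position is in $B(w_l,h/2)$. There are at least $cmh^p$ of those, and their noiseless tangent coordinates have a density comparable to the uniform one on a set containing a ball of radius $h/3$. The sample covariance is therefore whp within $Ch^3$ of a matrix that is supported on $E_l$ and is at least $ch^2I$ there. By eigenspace perturbation, $\widehat E$ is at angle $O(h)$ from $E_l$. Condition on block 3 and use \eqref{graph} with $E=\widehat E$.

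Let $\mathcal I$ be the set of class $l$ points of block 4 with $\|t_i\|\le h$ and noiseless position in $B(u,3h)$. By \eqref{graph}, $\mathcal I$ is exactly the set kept by the algorithm whenever all noise vectors have length at most $\delta$. We may thus analyze the fit on $\mathcal I$, without conditioning on that event. For $i\in\mathcal I$, write the noiseless position as $u+\tau_i+\psi(\tau_i)$. Then
$$t_i=\tau_i+\nu\xi_i',\qquad u_i-u-t_i=\psi(\tau_i)+\nu\xi_i'',$$
where $\xi_i'$ and $\xi_i''$ are the noise components along and normal to $\widehat E$. Selection does not involve $\xi_i''$.

The possible values of $\tau_i$ contain the ball of radius $2h$, and $h/\nu\ge\nu^{-9/10}$. On $\|t\|\le h$, the selected $t_i$ therefore have intensity $\{1+O(h)\}m\alpha_l$. If $v_p$ is the volume of the unit ball in $\RR^p$, Bernstein's inequality gives, whp,
\begin{equation}\label{count}
K_l=\{1+O(h)\}\,mv_ph^p\alpha_l .
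\end{equation}
It also shows that the empirical Gram matrix of the monomials in $t_i/h$ has a bounded inverse. Each fitted coefficient in this basis is thus a weighted sum of the responses, with weights at most $C/K_l$ in absolute value.

Given $\mathcal I$ and the $t_i$, the responses are independent. The density of $\tau_i$ is proportional to $\alpha(\tau)\exp\{-\|\tau-t_i\|^2/(2\nu^2)\}$ on a set containing $B(t_i,h)$. As $\alpha$ is Lipschitz and bounded below, $\tau_i-t_i$ has mean $O(\nu^2)$ and is sub-Gaussian with parameter $C\nu$. Each response therefore has mean $\psi(t_i)+O(\nu^2)$, and its centered coordinates are sub-Gaussian with parameter $C\nu$. Least squares reproduces the Taylor polynomial of $\psi$, so whp
$$\sup_{\|t\|\le h}\|\widehat\psi(t)-\psi(t)\|\le C\left(h^\beta+\nu^2+\nu\sqrt{\frac{k\log n}{K_l}}\right)\le C\eta\nu .$$
Since $d_l=\min_{\|t\|\le h}\|t+\psi(t)\|$ and $\psi$ is Lipschitz, it follows that
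\begin{equation}\label{dist}
|\widehat d_l-d_l|\le C\eta\nu .
\end{equation}

\emph{Step 5: conclusion.} Whp, a class with $d_l\le3\delta$ passes the check in step 1 of Algorithm 2, and a class with $d_l>h/3$ receives score zero. The true class has $d_y\le\delta$ whp. If the other class has $d_l>3\delta$, then its score is zero or, by \eqref{count} and \eqref{dist}, at most $Ce^{-3\delta^2/\nu^2}\widehat f_y<\widehat f_y$. The decision is then correct.

If both distances are at most $3\delta$, then $|\widehat d_l^{\,2}-d_l^2|/\nu^2\le C\eta^{7/8}\le Ch$. By \eqref{laplace} and \eqref{count},
$$\widehat f_1/\widehat f_2=\{1+O(h)\}f_1/f_2 .$$
Given $u$ and the training data, the probability of error is then at most $(1+Ch)\min(f_1,f_2)/(f_1+f_2)$. Averaging over $u$ and blocks 3 and 4 bounds the error by $(1+Ch)R(\Pi)+Cn^{-\gamma}$. The theorem follows from \eqref{upproj}, since $\eta^{3/4}\le h=\nu^{1/(40bp)}$.
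\end{proof}

\subsection*{Proof of Corollary 1}

\begin{proof}
Work in the span of the curves, of fixed dimension $j$. There the eigenvalues of $L=\sqrt{1+\kappa}\,S$ are bounded above and away from zero, uniformly in $\kappa$. By passing to subsequences, assume that $L$ converges. We have $R^*=\int\min(f_1,f_2)$, where $f_l$ is the density of the image of $\rho_l$ under $L$, convolved with $N(0,\nu^2I_j)$. A ball of radius $s$ has mass at most $Cs$, so
$$f_l(u)\le C\nu^{1-j}\exp\{-d(u,LM_l)^2/(4\nu^2)\}.$$
By transversality and compactness, $\max_ld(u,LM_l)$ is at least a constant times the distance from $u$ to the nearest crossing $w$.

Split the integral according to $w$, substitute $u=w+\nu u'$, and apply dominated convergence. The function $\nu^{j-1}f_l$ tends to $\alpha_l/\|Le_l\|$ times the standard Gaussian density of the component of $u'$ normal to $Le_l$. Directions normal to both tangents integrate to one. In the remaining plane, changing coordinates to the signed distances from the two tangent lines contributes the factor $1/\sin\vartheta$. Finally, $\nu/\|Le_l\|=\sigma/\|Se_l\|$.
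\end{proof}

\subsection*{Proof of Corollary 2}

\begin{proof}
Here $\Sigma=(p+1)^{-1}I\oplus\Gamma$. Put $a(w)=\sigma^{-1}\{\Gamma(\Gamma+\kappa I)^{-1}\}^{1/2}\Delta(w)$. The observation defining $R^*$ is equivalent to $w$ plus Gaussian noise of standard deviation $O(\nu)$, together with $(-1)^ya(w)$ plus independent standard Gaussian noise. Revealing $w$ shows that $R^*\ge\EE\,\Phi(-\|a(w)\|)$.

Conversely, the first component gives a point $\widehat w$ on the sphere with $\|\widehat w-w\|\le C\nu\sqrt{\log n}$ whp. The Lipschitz constant of $a$ is at most $C/\nu$ times that of $\Delta$. Hence $\|a(\widehat w)-a(w)\|\le e_n$ whp, for some $e_n=o(1/\sqrt{\log n})$. Classify by the sign of the inner product of the second component with $a(\widehat w)$, breaking ties at random. The conditional error is at most $\Phi(-\|a(w)\|+2e_n)$. This equals $\{1+o(1)\}\Phi(-\|a(w)\|)$ uniformly for $\|a(w)\|\le C\sqrt{\log n}$, and it is at most $n^{-\gamma}$ otherwise.
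\end{proof}

\end{document}
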